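# When Does More Noise Always Hurt? Monotone Classifiers and Harmonic Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness to random noise is often measured by perturbing an input uniformly in a ball and recording the probability that its label changes. One expects this probability to grow with the radius and, for two classes, to stay at or below one half. We ask which classifiers on $\mathbb R^d$ have either property at every input. Assuming only measurability, we show that such a classifier is the sign of a harmonic polynomial, homogeneous about some point, of degree at most $d+2$. The bound is attained for every $d\ge2$. The only smooth decision boundaries that occur are hyperplanes, and this conclusion is stable with constants independent of curvature. There are exactly four examples in the plane and eight in three dimensions, and curved examples first appear in dimension four. The piecewise linear examples come from reflection groups with at most $d+2$ mirrors, and we prove that every such group without a factor $H_3$ or $H_4$ occurs.

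## 1 Introduction

A simple test of a trained model is to add noise to an input and count how often the prediction changes. The report [17] bounds this probability of misclassification in terms of the curvature of the decision boundary, and estimates it as a function of the noise radius. Curvature plays a similar part in [7]. Definition 3.4 of [17] measures robustness by the largest radius at which the probability is below a threshold. Reading this number as a guarantee for smaller radii presumes that less noise is never worse. For which classifiers is that true?

A pizza shows that the question is delicate. Cut it along $k$ equally spaced lines through an off-centre point, and deal the slices alternately to two people. Whoever receives the centre gets more for $k=3$, exactly half for $k=4$, less for $k=5$, and more again for $k=7$ [12]. Here the cuts are a decision boundary, the centre is an input and the pizza is the ball of perturbations. The equality case was extended to reflection groups in [6]. These results assume that the ball contains the common point of the cuts. We need all balls, and we do not prescribe the cuts.

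The closest rigidity results concern surfaces that bisect the balls centred on them. Nitsche [15] proved that the smooth ones in $\mathbb R^3$ are planes and helicoids. Magnanini, Prajapat and Sakaguchi [13] identified this kind of condition with a stationary level set of the heat flow, which is our starting point. Harmonic cones and Coxeter systems also appear in the work of Agranovsky and Quinto [1] on spherical means of compactly supported functions. Heilman [10] studies a related stationarity condition for Gaussian noise stability.

Our main results are a rigidity theorem that holds in every dimension without any regularity assumption (Theorem 3.2), its stability (Theorem 3.4), and a converse for reflection groups (Theorem 3.5). They can also be read as describing the classifiers that randomized smoothing [5] with uniform noise leaves unchanged at every radius.

## 2 Theory

This section fixes the setting and collects the tools, which come from the heat equation, probability and representation theory. Throughout, $d\ge2$.

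### 2.1 Preliminaries

A *classifier* is a measurable map $f:\mathbb R^d\to\{\pm1\}$ that takes each value on a set of positive measure. We identify maps that agree almost everywhere. The *decision boundary* $\Sigma$ is the set of points all of whose neighbourhoods meet both classes in positive measure. It is closed and non-empty, and we take $f$ to be locally constant off $\Sigma$.

For $X$ uniform in the ball $\mathbb B(0,\sigma)$, put
$$M_\sigma f(x)=\mathbb E f(x+X),\qquad \operatorname{err}(x,\sigma)=\mathbb P\big(f(x+X)\ne f(x)\big)=\frac{1-f(x)M_\sigma f(x)}2 .$$

**Definition 2.1** (Monotone and safe classifiers)**.** The classifier $f$ is *monotone* if $\operatorname{err}(x,\cdot)$ is non-decreasing for almost every $x$. It is *safe* if, for almost every $x$, we have $\operatorname{err}(x,\sigma)\le\frac12$ for all $\sigma>0$.

Nothing is lost by defining safety for two classes only. With any number of labels, safety gives each class of positive measure a lower density of at least $\frac12$ at infinity.

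### 2.2 Gaussian noise and harmonic polynomials

Let $Z$ be a standard Gaussian vector, let $p_t$ be the density of $\sqrt tZ$, and set $u_t=f*p_t$. Then $\partial_tu_t=\frac12\Delta u_t$ and $|D^ju_t|\le C_jt^{-j/2}$. Each $u_t$ is non-constant and extends to an entire function on $\mathbb C^d$. Writing $p_t$ as a superposition of indicators of balls gives
$$u_t(x)=c_d\,t^{-(d+2)/2}\int_0^\infty M_\sigma f(x)\,\sigma^{d+1}e^{-\sigma^2/2t}\,d\sigma=\mathbb E\,M_{\sqrt t\,\chi_{d+2}}f(x),\tag{2.1}$$
where $\chi_k^2$ denotes a chi-squared variable with $k$ degrees of freedom. For a matrix $S$ we write $\Delta_S=\sum S_{ij}\partial_i\partial_j$.

**Lemma 2.2.** *If the flow of the vector field $v(x)=Sx+c$ preserves $f$, then $v\cdot\nabla u_t+t\Delta_Su_t=0$.*

*Proof.* The distribution $v\cdot\nabla f$ vanishes. Test it against $y\mapsto p_t(x-y)$, and use $v(y)=v(x)+S(y-x)$ together with $(y-x)p_t(x-y)=t\nabla_xp_t(x-y)$. □

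The next lemma is classical. Its first step is due to Brelot and Choquet [4].

**Lemma 2.3** (Division)**.** *Let $h$ be a non-constant real harmonic polynomial. An entire function that vanishes on the real zeros of $h$ is $h$ times an entire function. In particular, a polynomial of degree at most $\deg h$ that vanishes there is a constant multiple of $h$.*

*Proof.* Suppose $h=pq$ with $p\ge0$ non-constant. The top-degree parts satisfy $\tilde h=\tilde p\tilde q$ with $\tilde p\ge0$. On the unit sphere $\tilde h$ is orthogonal to polynomials of lower degree, so $0=\int\tilde h\tilde q=\int\tilde p\tilde q^2>0$, which is absurd.

Hence $h$ is a product of pairwise non-proportional real irreducible polynomials, each of which changes sign. Such a factor $p$ is irreducible over $\mathbb C$, since otherwise $p=\pm q\bar q$. It also has a real zero at which $\nabla p\neq0$ [3, Theorem 4.5.1]. An entire function vanishing on the real zeros of $p$ near that point vanishes on the nearby complex zeros, and therefore on the whole irreducible hypersurface $\{p=0\}\subset\mathbb C^d$. Since $h$ is square-free, divisibility follows. □

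### 2.3 The order of a classifier

To prove monotonicity we will invert (2.1). A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$. Finite pointwise limits of completely monotone functions are completely monotone. Set
$$F_x(s)=f(x)\,u_{1/s}(x).$$

**Definition 2.4** (Order)**.** The classifier $f$ has *order $k$* if, for almost every $x$, $F_x$ is the distribution function of a product $Y\chi_k^2$, where $Y>0$ is independent of $\chi^2_k$ and its law may depend on $x$.

When $F_x(0+)=0$ and $F_x(\infty)=1$, this says exactly that $s^{1-k/2}F_x'(s)$ is completely monotone.

The sum of two independent chi-squared variables is independent of their ratio. Consequently, if all four variables below are independent, then
$$Y_1\chi^2_{k},\qquad Y_1\chi_{k}^2+Y_2\chi^2_{l},\qquad\max\big(Y_1\chi_{k}^2,\,Y_2\chi^2_{l}\big)\tag{2.2}$$
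all have the form $Y\chi^2_{k+l}$ with $Y>0$ independent of $\chi^2_{k+l}$.

**Lemma 2.5.**

*(a) If $f_1$ and $f_2$ have orders $k$ and $l$, then $f_1(x_1)f_2(x_2)$ has order $k+l$. Adding unused coordinates preserves the order.*

*(b) A classifier on $\mathbb R^d$ of order $k\le d+2$ is monotone.*

*Proof.* For (a), note that $F_{(x_1,x_2)}=F_{x_1}F_{x_2}$ is the distribution function of the maximum in (2.2), and that unused coordinates do not affect $u_t$.

For (b), the first case of (2.2) lets us assume $k=d+2$. Then
$$f(x)u_t(x)=\mathbb P(Yt\chi_{d+2}^2\le1)=\mathbb E\,m(\sqrt t\,\chi_{d+2}),\qquad m(\sigma)=\mathbb P(Y\sigma^2\le1).$$
By (2.1) and uniqueness of Laplace transforms, the continuous function $\sigma\mapsto f(x)M_\sigma f(x)$ agrees almost everywhere with $m$. It is therefore non-increasing. □

### 2.4 Reflection groups

**Definition 2.6** (Coxeter classifier)**.** Let $\alpha_1,\dots,\alpha_N$ be normals to the $N$ mirrors of a finite reflection group $W$, and let $h(x)=\prod_i\langle\alpha_i,x\rangle$. For any $a\in\mathbb R^d$ we call $\pm\operatorname{sgn}h(x-a)$ a *Coxeter classifier with $N$ mirrors*.

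Every finite reflection group is an orthogonal product of Weyl groups, dihedral groups and copies of $H_3$ and $H_4$. The last two have $15$ and $60$ mirrors.

Suppose that $W$ is an irreducible Weyl group on $\mathfrak t=\mathbb R^n$ and that the $\alpha_i$ are its positive roots. Let $G$ be the corresponding simply connected compact Lie group, with Haar probability measure $dg$, and extend the inner product invariantly to its Lie algebra $\mathfrak g\supset\mathfrak t$. Write $E_\lambda$ for the irreducible representation of highest weight $\lambda$. We use the following standard facts, in which $c$ denotes positive constants depending only on $G$ and the inner product. See [11] for the integral formulas and the Cartan–Helgason theorem, and [9] for (F4).

- **(F1)** *Harish-Chandra's formula.* For $x,y\in\mathfrak t$,
$$\sum_{w\in W}\det(w)e^{\langle wx,y\rangle}=c\,h(x)h(y)\int_Ge^{\langle \operatorname{Ad}_gx,y\rangle}dg.$$
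- **(F2)** *Polar coordinates.* The Chevalley involution of $G$ acts as $-1$ on $\mathfrak t$. Let $K$ be its fixed group, and let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the orthogonal splitting into its $+1$ and $-1$ eigenspaces. Then $\int_{\mathfrak p}\varphi=c\int_{\mathfrak t}\varphi\,|h|$ for every $K$-invariant $\varphi\ge0$.
- **(F3)** *Borel–Weil and Cartan–Helgason.* The sum $\bigoplus_{m\ge0}E_{m\lambda}$ is a graded integral domain on which $G$ acts by automorphisms, and $E_{2\lambda}$ contains a non-zero $K$-fixed vector.
- **(F4)** *Classical limit.* For a regular dominant weight $\lambda$, we have $\dim E_{m\lambda}\sim c\,m^Nh(\lambda)$ as $m\to\infty$. For $A_1,\dots,A_j\in\mathfrak g$, the normalised trace of $(im)^{-j}A_1\cdots A_j$ on $E_{m\lambda}$ tends to $\int_G\prod_l\langle A_l,\operatorname{Ad}_g\lambda\rangle\,dg$.

## 3 Results

We first show that safety forces an algebraic and conical structure. We then prove a stable version for smooth boundaries, and finish with the converse.

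### 3.1 Safe classifiers are harmonic cones

**Lemma 3.1.**

*(a) Every monotone classifier is safe, and every safe classifier satisfies $M_\sigma f=0$ on $\Sigma$ for all $\sigma$.*

*(b) If $M_\sigma f=0$ on $\Sigma$ for all $\sigma$, then $\Sigma$ is a null set, and $0\le fu_{t+s}\le fu_t$ off $\Sigma$ for all $s,t>0$.*

*Proof.* (a) If $f$ is safe, then $fM_\sigma f\ge0$ almost everywhere. Since $M_\sigma f$ is continuous, it vanishes on $\Sigma$.

If $f$ is monotone, then $m=\lim_{\sigma\to\infty}M_\sigma f(x)$ exists. It is independent of $x$ because $|M_\sigma f(x)-M_\sigma f(y)|\le C|x-y|/\sigma$. Monotonicity gives $f\cdot(M_\sigma f-m)\ge0$ almost everywhere, so $M_\sigma f=m$ on $\Sigma$.

By (2.1), $\Sigma$ lies in the zero set of the non-zero analytic function $u_1-m$, so it has locally finite $(d-1)$-dimensional measure. The classes therefore have locally finite perimeter, and at some point of $\Sigma$ both have density $\frac12$ [8, 3.4.8, 4.5.11, 4.5.6]. Letting $\sigma\to0$ there gives $m=0$, so $f$ is safe.

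(b) By (2.1), the non-zero analytic function $u_t$ vanishes on $\Sigma$, so $\Sigma$ is null. Let $\omega_s$ be Brownian motion started at $x\notin\Sigma$, and let $\tau$ be its hitting time of $\Sigma$. Stop the bounded martingale $u_{t-s}(\omega_s)$ at $\tau$ and let $s\uparrow t$. Since $\mathbb P(\tau=t)=0$, we obtain $f(x)u_t(x)=\mathbb P(\tau>t)$, which is non-negative and non-increasing in $t$. □

**Theorem 3.2** (Rigidity)**.** *Let $f$ be a safe or monotone classifier on $\mathbb R^d$. Then $f=\operatorname{sgn}h$, where $h$ is a harmonic polynomial that is homogeneous about some point $a$ and has degree*
$$1\le k\le d+2 .$$
*The boundary $\Sigma=\{h=0\}$ has zero mean curvature wherever $\nabla h\neq0$.*

*Proof.* By Lemma 3.1, $f$ is safe and every $u_t$ vanishes on $\Sigma$.

*Step 1: finding the polynomial.* Translate so that $0\notin\Sigma$ and $f(0)M_\sigma f(0)\ge0$ for all $\sigma$. This quantity equals $1$ for small $\sigma$, so (2.1) gives
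$$|u_t(0)|\ge c\,t^{-(d+2)/2}\qquad(t\ge1).$$
Let $T_t$ be the Taylor polynomial of $u_t$ of degree $d+2$ at $0$, and let $\|T_t\|\ge|u_t(0)|$ be the largest modulus of its coefficients. For all $x\in\mathbb R^d$,
$$|u_t(x)-T_t(x)|\le Ct^{-(d+3)/2}|x|^{d+3}.$$
Along some sequence $t\to\infty$, the functions $u_t/\|T_t\|$ therefore converge pointwise, under a common polynomial bound, to a non-zero polynomial $h$ of degree $k\le d+2$.

Since $u_{t+s}=u_t*p_s$, Lemma 3.1(b) passes to the limit and gives
$$0\le f(x)\,\mathbb E\,h(x+\sqrt sZ)\le f(x)h(x)\qquad(x\notin\Sigma,\ s>0).$$
The middle term is a bounded polynomial in $s$, so its linear coefficient $\frac12f(x)\Delta h(x)$ vanishes. Thus $h$ is harmonic, $f=\operatorname{sgn}h$ and $k\ge1$. By the maximum principle $h$ changes sign near each of its zeros, so $\Sigma=\{h=0\}$.

*Step 2: the next term at large time.* Let $h_k$ be the top-degree part of $h$. As $t\to\infty$, locally uniformly on $\mathbb C^d$,
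$$H_t(z):=t^{-k/2}h(\sqrt tz)\to h_k(z),\qquad u_t(\sqrt tz)=(\operatorname{sgn}H_t)*p_1(z)\to U(z):=(\operatorname{sgn}h_k)*p_1(z).$$
By Lemma 2.3 the quotient $V_t(z)=u_t(\sqrt tz)/H_t(z)$ is entire. It converges locally uniformly off $\{h_k=0\}$. Every point is the centre of a complex disc whose boundary circle avoids that set, and the same then holds for small translates of the disc. By the maximum principle, $V_t$ converges locally uniformly on all of $\mathbb C^d$ to an entire function $V$ with $U=h_kV$.

The function $V$ is even, because $U$ and $h_k$ have the same parity. Also $V(0)>0$, because the identity $h_k(-\partial)p_1=h_kp_1$ gives
$$V(0)\;h_k(\partial)h_k=h_k(\partial)U(0)=\mathbb E|h_k(Z)|>0,$$
and $h_k(\partial)h_k$ is a positive constant.

Let $B$ be the Hessian of $\log V$ at $0$. On any fixed ball in $\mathbb R^d$ and for large $t$, define $w_t(x)=\log V_t(x/\sqrt t)$. Then $t\nabla^2w_t\to B$ uniformly on the ball. With $b_t=t\nabla w_t(0)$, we have
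$$u_t=t^{-k/2}h\,e^{w_t},\qquad \nabla w_t\to0,\qquad t\nabla w_t(x)=b_t+Bx+o(1).\tag{3.1}$$

*Step 3: symmetries of the boundary.* Call a symmetric matrix $S$ *admissible* if $\Delta_Su_t=0$ on $\Sigma$ for all $t$. The identity is admissible, since $\Delta u_t=2\partial_tu_t$. Call an affine vector field $v$ *tangent* if $v\cdot\nabla h=0$ on $\Sigma$.

If $S$ is admissible, then (3.1) gives $\Delta_Sh+2S\nabla w_t\cdot\nabla h=0$ at each point of $\Sigma$, for large $t$. Letting $t\to\infty$ shows that the first term vanishes, and hence so does the second. Therefore
$$S\big(b_t+Bx+o(1)\big)\cdot\nabla h(x)=0\qquad(x\in\Sigma).\tag{3.2}$$
Taking $S=I$ shows that $b_t\cdot\nabla h(x)$ converges for each $x\in\Sigma$. If a vector $\eta$ is orthogonal to all these gradients, then $\partial_\eta h\equiv0$ by Lemma 2.3. In that case $u_t$ and $w_t$ are constant along $\eta$, so $b_t\cdot\eta=0$. Hence $b_t$ converges to a vector $b$, and (3.2) yields:

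(i) If $S$ is admissible, then $S(Bx+b)$ is tangent.

Conversely, let $v=Sx+c$ be tangent, with $S$ symmetric. By Lemma 2.3, $v\cdot\nabla h$ is a constant multiple of $h$, so the flow of $v$ preserves $f$. On $\Sigma$ the gradient of $u_t$ is a multiple of $\nabla h$, so $v\cdot\nabla u_t=0$ there. Lemma 2.2 now yields:

(ii) If $Sx+c$ is tangent and $S$ is symmetric, then $S$ is admissible.

Starting from $I$ and alternating (i) and (ii), we find that every power of $B$ is admissible. So is the pseudo-inverse $B^+$, which is a polynomial in $B$. Let $P$ be the orthogonal projection onto the range of $B$, and let $a=-B^+b$. By (i), the field $P(x-a)$ is tangent, so for some constant $m$,
$$P(x-a)\cdot\nabla h=m\,h.\tag{3.3}$$

*Step 4: homogeneity.* Put $Q=I-P$. The top-degree part of (3.3) and Euler's identity give $Qx\cdot\nabla h_k=(k-m)h_k$. The flow of $Qx$ thus preserves $\operatorname{sgn}h_k$, and Lemma 2.2 gives $Qx\cdot\nabla U+\Delta_QU=0$. Substitute
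$$U=V(0)\,h_k(x)\left(1+\tfrac12x\cdot Bx\right)+O(|x|^{k+4}).$$
The terms of degree $k-2$ give $\Delta_Qh_k=0$. Since $QB=0$, the terms of degree $k$ then give $(k-m)h_k=0$, so $m=k$.

By (3.3), $h(a+\cdot)$ is homogeneous of degree $k$ in the coordinates along the range of $P$. Its total degree is also $k$, so it is homogeneous.

Finally, near a regular point $x\in\Sigma$, write $\Sigma$ as a graph $y_d=\frac12\sum\kappa_iy_i^2+O(|y|^3)$ over its tangent plane. Integration gives $M_\sigma f(x)=\pm c\,\sigma\sum\kappa_i+O(\sigma^2)$ with $c>0$. Since $M_\sigma f(x)=0$, the mean curvature vanishes. □

The number $d+2$ comes from Step 1. Under Gaussian noise, a harmonic cone of degree $k$ loses its advantage over a coin toss at the rate $t^{-k/2}$. If no radius ever favours the wrong label, then the small radii in (2.1) alone keep that advantage above $c\,t^{-(d+2)/2}$.

**Corollary 3.3.** *Let $f$ be safe or monotone.*

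*(a) If $\Sigma$ is a $C^1$ hypersurface, then it is a hyperplane.*

*(b) If $d\le3$, or if the principal curvatures are bounded on the regular part of $\Sigma$, then $f$ is a Coxeter classifier with at most $d+2$ mirrors. This applies in particular to ReLU networks, whose boundaries are piecewise flat.*

*Proof.* (a) A cone that is a $C^1$ hypersurface near its vertex equals its tangent plane there.

(b) Along a ray from $a$ the principal curvatures scale as $1/|x-a|$, so they vanish if they are bounded. If $d\le3$, they vanish because the radial one is zero and their sum is zero.

By the proof of Lemma 2.3, each irreducible factor of $h$ has a regular real zero lying on no other factor. The factor thus vanishes on an open piece of a hyperplane, and so it is linear. A harmonic polynomial that vanishes on a hyperplane is odd under the reflection in it. Hence the $k$ hyperplanes of $\Sigma$ are permuted by their own reflections, which makes them the mirrors of a finite reflection group. □

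### 3.2 Robustness to noise forces flatness

We now allow the error to exceed $\frac12$ slightly, and we test only a bounded range of radii. For $p\in\Sigma$ and $X$ uniform in $\mathbb B(0,r)$, measure the distance from a linear classifier by
$$\beta(p,r)=\min_{|\nu|=1}\mathbb P\big(f(p+X)\ne\operatorname{sgn}\langle X,\nu\rangle\big).$$
We say that $f$ has *positive reach* if, for some $\rho>0$, every point of $\Sigma$ is touched by an open ball of radius $\rho$ in each class.

**Theorem 3.4** (Stability)**.** *For every $\varepsilon>0$ there is $\delta=\delta(d,\varepsilon)>0$ with the following property. If $f$ has positive reach and $\operatorname{err}(x,\sigma)\le\frac12+\delta$ for all $x\notin\Sigma$ and $\sigma\le R$, then $\beta(p,r)<\varepsilon$ for all $p\in\Sigma$ and $r\le\delta R$.*

*Proof.* We may assume that $\varepsilon$ is small in terms of $d$. Suppose that $f_n$ are counterexamples with $\delta_n\to0$. The function $r\mapsto\sup_p\beta_n(p,r)$ is continuous, and positive reach makes it tend to $0$ as $r\to0$. Rescale so that it first equals $\varepsilon$ at $r=1$. Then $R_n\ge1/\delta_n$. Translate so that $0\in\Sigma_n$ and $\beta_n(0,1)\ge\varepsilon/2$.

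Let $p\in\Sigma_n$ and $r\le1$, and let $\nu$ attain $\beta_n(p,r)$. We claim that $\mathbb B(p+r\nu/2,r/4)$ misses $\Sigma_n$. If it contained $q\in\Sigma_n$, then $\mathbb B(q,r/4)$ would lie in the positive half of $\mathbb B(p,r)$, while a fraction at least $\frac12-\varepsilon$ of it would have label $-1$. This is impossible when $4^{-d}(\frac12-\varepsilon)>\varepsilon$.

Along a subsequence, $\Sigma_n$ converges locally in the Hausdorff sense to a closed set $\Sigma_\infty$. The claim passes to the limit, so $\Sigma_\infty$ has no density points and is null. Along a further subsequence, $f_n$ converges pointwise off $\Sigma_\infty$ to a locally constant function $f$.

The limit satisfies $\beta(p,r)\le\varepsilon$ for $p\in\Sigma_\infty$ and $r\le1$, so it is a classifier with boundary $\Sigma_\infty$. It is safe. It is not linear, because $\beta(0,1)\ge\varepsilon/2$. By Theorem 3.2 it is the sign of a harmonic polynomial of degree $k\ge2$, homogeneous about some $a\in\Sigma_\infty$.

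By Lemma 2.3, $\mathbb E[f(a+Z)Z]=\nabla u_1(a)=0$. By homogeneity, $\mathbb E[f(a+X)X]=0$ for $X$ uniform in the unit ball. For the optimal $\nu$ at $a$ we obtain
$$\mathbb E|X_1|=\mathbb E\big[(\operatorname{sgn}\langle X,\nu\rangle-f(a+X))\langle X,\nu\rangle\big]\le2\beta(a,1)\le2\varepsilon,$$
which is false for small $\varepsilon$. □

This reverses the direction of the bounds in [7, 17], where flatness implies robustness to noise. The constant $\delta$ does not depend on $\rho$, so the boundary is nearly flat up to a scale set by the noise, however large its curvature. The proof gives no numerical value for $\delta$. Compactness arguments of this kind for harmonic zero sets appear in [2].

### 3.3 Monotonicity of Coxeter classifiers

**Theorem 3.5.** *Let $f$ be a Coxeter classifier on $\mathbb R^d$ with $N$ mirrors, whose group has no factor $H_3$ or $H_4$. Then*
$$f\text{ is monotone}\iff f\text{ is safe}\iff N\le d+2 .$$

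*Proof.* The forward implications follow from Lemma 3.1 and Corollary 3.3. By Lemma 2.5 it remains to show that a dihedral group or an irreducible Weyl group with $N$ mirrors gives a classifier of order $N$.

Take $a=0$. Then $F_x(s)=f(x)u_1(\sqrt sx)$, with $F_x(0+)=0$ and $F_x(\infty)=1$ off the mirrors. We must show that $s^{1-N/2}F_x'(s)$ is completely monotone.

*Dihedral groups.* Here $f=\operatorname{sgn}\sin N\theta$ in polar coordinates. By scaling and symmetry, and after discarding a null set, we may take $x=e^{i\theta}$ with $0<\theta<\pi/2N$. Put $\phi_j=\theta-j\pi/N$, and let $\Phi$ be the standard normal distribution function. Across the ray at angle $j\pi/N$ the function $f$ jumps by $2(-1)^j$. Convolving $\nabla f$ with $p_1$ therefore gives
$$\sqrt{2\pi s}\,F_x'(s)=\sum_{j\bmod 2N}(-1)^j\sin\phi_j\;e^{-s\sin^2\phi_j/2}\,\Phi(\sqrt s\cos\phi_j).$$

Pair opposite rays, keeping the $N$ indices with $|\phi_j|<\pi/2$. The factor $\Phi$ becomes $1$ if $N$ is odd, and $\operatorname{erf}(\sqrt{s/2}\cos\phi_j)$ if $N$ is even. We use $\int_0^\infty e^{-qy}\operatorname{erf}(\gamma\sqrt y)\,dy=\gamma/(q\sqrt{q+\gamma^2})$. Up to a positive constant, the transform
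$$L(z)=\int_0^\infty e^{-zs/2}\sqrt s\,F_x'(s)\,ds$$
then equals $J(z)$ for odd $N$ and $J(z)/\sqrt{1+z}$ for even $N$, where
$$J(z)=\sum_{|\phi_j|<\pi/2}\frac{(-1)^j\gamma_j\sin\phi_j}{z+\sin^2\phi_j},\qquad \gamma_j=\begin{cases}1,&N\text{ odd},\\ \cos\phi_j,&N\text{ even}.\end{cases}$$

Write the poles as $-a_1>\dots>-a_N$. They correspond to $j=0,1,-1,2,-2,\dots$, so the residues have signs $+,+,-,-,+,+,\dots$. For each $i\le N/2$, the function $J$ thus has a zero $-b_i$ with $a_{2i-1}<b_i<a_{2i}$.

The function $u_1$ vanishes on the mirrors by symmetry, so Lemma 2.3 gives $F_x'(s)=O(s^{N/2-1})$ as $s\to0$. Hence $L(z)=O(z^{-(N+1)/2})$ as $z\to\infty$, and the numerator of $J$ has degree at most $\lfloor N/2\rfloor$. We have therefore found all its zeros, and
$$L(z)=C\prod_{i=1}^{\lfloor N/2\rfloor}\frac{z+b_i}{(z+a_{2i-1})(z+a_{2i})}\times\begin{cases}(z+a_N)^{-1},&N\text{ odd},\\(z+1)^{-1/2},&N\text{ even}.\end{cases}$$

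Each factor of the product is a positive combination of $(z+a_{2i-1})^{-1}$ and $(z+a_{2i})^{-1}$. Up to normalisation, it is the transform of a variable $Y\chi_2^2$. The last factor belongs to a multiple of $\chi_2^2$ or $\chi_1^2$ respectively. By (2.2), $\sqrt sF_x'(s)$ is a multiple of the density of some $Y\chi^2_{N+1}$, and the multiple is positive because $\int F_x'=1$. Thus $s^{1-N/2}F_x'(s)$ is completely monotone.

*Weyl groups.* We use the notation of Section 2.4 and take $x$ in the positive chamber. Averaging $u_1(wx)=\det(w)u_1(x)$ over $W$, and applying (F1) and then (F2), gives
$$u_1(x)=c\,h(x)\int_{\mathfrak t}|h(y)|\int_Ge^{-|\operatorname{Ad}_gx-y|^2/2}\,dg\,dy=c'h(x)\int_G\int_{\mathfrak p}e^{-|\operatorname{Ad}_gx-y|^2/2}\,dy\,dg .$$
Let $\mu_x$ be $h(x)$ times the law of $|(\operatorname{Ad}_gx)_{\mathfrak k}|^2$, where the subscript denotes orthogonal projection. Integrating over $\mathfrak p$ yields
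$$F_x(s)=c''s^{N/2}\int e^{-sy/2}\,d\mu_x(y).\tag{3.4}$$

We claim that $\mu_{q\lambda}\le\mu_{(q+1)\lambda}$ as measures, for every regular dominant weight $\lambda$ and every integer $q\ge1$. Let $\Omega=-\sum A_i^2$, where $(A_i)$ is an orthonormal basis of $\mathfrak k$. Let $\nu_m$ be the counting measure, with multiplicity, of the eigenvalues of $\Omega$ on $E_{m\lambda}$.

By (F3), multiplication by a $K$-fixed vector of $E_{2\lambda}$ is a $K$-equivariant injection $E_{m\lambda}\to E_{(m+2)\lambda}$. Hence $\nu_m\le\nu_{m+2}$, and so $\nu_{mq}\le\nu_{m(q+1)}$ for even $m$. By (F4) applied to the powers of $\Omega$, the image of $m^{-N}\nu_{mq}$ under $y\mapsto y/m^2$ converges in moments to the compactly supported measure $c\,\mu_{q\lambda}$. It therefore converges weakly, and the claim follows.

By the claim and (3.4), the function
$$s^{-N/2}\big[F_\lambda((q+1)^2s)-F_\lambda(q^2s)\big]$$
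is completely monotone. After rescaling $s$, so is $\frac q2s^{-N/2}[F_\lambda((1+1/q)^2s)-F_\lambda(s)]$. Letting $q\to\infty$ shows that $s^{1-N/2}F_\lambda'(s)$ is completely monotone. The rays through regular dominant weights are dense in the chamber, so scaling and continuity finish the proof. □

For the unitary group, (3.4) goes back to Mehta and Pandey [14]. The additional ingredient here is that $\mu_x$ increases along rays. Factorisations like the dihedral one were used by Vakeroudis and Yor [18] for the exit time of Brownian motion started on the axis of a wedge.

Taking $d+2$ equally spaced hyperplanes through a common subspace of codimension two shows that the degree bound in Theorem 3.2 is attained in every dimension $d\ge2$.

## 4 Examples

### 4.1 Low dimensions and ReLU networks

A factor $H_3$ or $H_4$ requires at least $15$ mirrors, and an irreducible group of rank three has at least $6$. Corollary 3.3 and Theorem 3.5 therefore give the following classification.

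**Corollary 4.1.** *For $d\le12$, a classifier with piecewise flat boundary is monotone if and only if it is safe, and this holds if and only if it is a Coxeter classifier with at most $d+2$ mirrors. For $d\le3$ the same is true of all measurable classifiers. Up to rigid motions and exchange of labels, the complete lists are as follows, where $\zeta=x_1+ix_2$.*

| Dimension | Classifiers | Number |
|---|---|---|
| $2$ | $\operatorname{sgn}\operatorname{Im}\zeta^k$ for $1\le k\le4$ | $4$ |
| $3$ | $\operatorname{sgn}\operatorname{Im}\zeta^k$ for $1\le k\le5$, and $\operatorname{sgn}(x_3\operatorname{Im}\zeta^k)$ for $2\le k\le4$ | $8$ |

### 4.2 Case study: curved boundaries

**Example 4.2** (A curved monotone classifier)**.** Let $f(y,z)=\operatorname{sgn}(|y|^2-|z|^2)$ on $\mathbb R^2\times\mathbb R^2$. Its error under Gaussian noise is known from signal detection [16], and we derive the form that we need.

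By symmetry, take $x=(y,z)$ with $\lambda_1=|y|^2/4>\lambda_2=|z|^2/4$. Let $D=\frac12(|\sqrt sy+Z|^2-|\sqrt sz+Z'|^2)$, where $Z,Z'$ are independent standard Gaussians in the plane. Let $\Lambda$ be the difference of independent Poisson variables with means $s\lambda_1$ and $s\lambda_2$. For $\xi=\tan(\phi/2)$, a Gaussian integral gives $\mathbb Ee^{i\xi D}=(1+\xi^2)^{-1}\mathbb Ee^{i\phi\Lambda}$. Hence
$$F_x(s)=\frac2\pi\int_0^\infty\mathbb E\sin(\xi D)\frac{d\xi}\xi=\frac1\pi\int_0^\pi\mathbb E\sin(\phi\Lambda)\cot\frac\phi2\,d\phi=\mathbb E\operatorname{sgn}\Lambda,$$
with $\operatorname{sgn}0=0$. Since $\lambda_1\mathbb P(\Lambda=-1)=\lambda_2\mathbb P(\Lambda=1)$, differentiation gives
$$F_x'(s)=(\lambda_1-\lambda_2)\,\mathbb P(\Lambda=0)=\frac{\lambda_1-\lambda_2}\pi\int_0^\pi e^{-s(\lambda_1+\lambda_2-2\sqrt{\lambda_1\lambda_2}\cos\phi)}\,d\phi .$$
This is completely monotone, so $f$ has order $2$. By Lemma 2.5 and Corollary 3.3, monotone classifiers with a curved boundary exist exactly when $d\ge4$.

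**Example 4.3** (The degree bound does not suffice for curved cones)**.** On $\mathbb R^4\times\mathbb R^4\times\mathbb C=\mathbb R^{10}$, let $h=(|y|^2-|z|^2)\operatorname{Im}\zeta^{10}$. It is harmonic of degree $12=d+2$, and by symmetry its zero set bisects every ball centred on it.

If $\operatorname{sgn}h$ were safe, then (2.1) would make $s^{-6}F_x(s)$ completely monotone for every $x\notin\Sigma$. Take $|y|=1$ and $z=0$, and let $\zeta\to0$ along a ray off the mirrors. The factor of $F_x$ coming from $\zeta$ is asymptotic to $c|\zeta|^{10}s^5$ with $c>0$. The other factor equals $1-e^{-s/4}(1+s/16)$, as follows from $\mathbb P(\chi_4^2>r)=e^{-r/2}(1+r/2)$. Therefore
$$\frac{1-e^{-s/4}(1+s/16)}s=\int_0^{1/4}e^{-sr}dr-\frac1{16}e^{-s/4}$$
would be completely monotone. Its representing measure has a negative atom, so $\operatorname{sgn}h$ is not safe.

**Example 4.4** (The shape of the noise matters)**.** The boundary of $f=\operatorname{sgn}(x_1\sin x_3-x_2\cos x_3)$ is a helicoid. The half-turn about any ruling exchanges the classes, so $M_\sigma f=0$ on $\Sigma$. By Lemma 3.1(b), the error under Gaussian noise is non-decreasing in the variance and never exceeds $\frac12$. Under uniform noise, Corollary 3.3(a) shows that some input is misclassified with probability greater than $\frac12$.

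## 5 Conclusions

The expectation that more noise always hurts holds at every input only for certain harmonic cones of degree at most $d+2$. Every smooth non-linear binary classifier has an input at which increasing the radius lowers the probability of misclassification, and an input at which a perturbation changes the label more often than not. Bounding the curvature does not remove either effect. A robustness radius measured at one noise level therefore need not certify the smaller ones.

Three questions remain open. We do not know whether Theorem 3.5 extends to $H_3$ and $H_4$, which would complete the piecewise linear classification for $d\ge13$. We have not classified the curved examples in dimensions $d\ge4$, where Example 4.3 shows that the degree alone cannot decide. Finally, we know of no safe classifier that fails to be monotone.
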